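# Loop-Free Routes from Back-Pressure Net Rates: Exponential Averaging Windows and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Li, Eryilmaz and Ekici obtain routes by averaging the net link rates of the back-pressure algorithm. Their limiting routes are loop-free under the assumption that mean queue lengths decrease along positive net rates. We ask how long the averaging must last, and which networks satisfy the assumption. We consider one flow in an initially empty wired network with bounded integer capacities. The flow controller has sufficiently large parameters and injects its target rate up to rounding.

We construct $N$-node networks that *satisfy* the assumption, yet in which every averaging window of length between a constant and $2^{\Omega(N)}$ yields $\Omega(N)$ disjoint loops. Each loop uses at least a fifth of the capacity of its links. We also prove that it is PSPACE-hard to distinguish networks that satisfy the assumption from networks whose limiting routes contain a loop. For logarithmic utility with rounding down, both properties are PSPACE-complete. In that case, with polynomially bounded parameters, the exponent of the window bound is optimal within a factor $O(\log N)$.

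## I. Introduction

The back-pressure algorithm [2] attains maximum throughput without precomputed routes, but it lets packets wander. One remedy is to run it on counters, average its decisions, and route the real packets according to the averages [1], [3]. Xiong, Li, Eryilmaz and Ekici [1] also cancel the two directions of each link against each other. They prove that the resulting long-run *net rates* have no directed cycle, provided that the mean queue length strictly decreases along every link with positive net rate.

Two questions remain. First, this proviso, Assumption 2 of [1], is established there only for certain tandem networks, and its generalization is left open. Second, the guarantee concerns a limit, whereas an implementation uses a running average or a moving window. One would like to describe the networks on which the guarantee holds, and to show that a moderate window suffices on them.

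We show that there are strong obstacles to both improvements. They arise with a single flow started from the empty state, for all sufficiently large controller parameters and any rounding of the injection rate. Apart from the source and the destination, our networks are tandems of blocks of bounded size. Our contributions are as follows.

- We show that back-pressure on such networks can simulate any finite one-dimensional array of finite automata, with constant overhead in size and time.
- We construct networks that satisfy the assumption of [1], but in which every window of length between a constant and $2^{\Omega(N)}$ produces many loops. This holds wherever the window starts, so a warm-up period does not help (Theorem 1).
- We prove that deciding the assumption, or loop-freeness itself, is PSPACE-hard, and PSPACE-complete for logarithmic utility with rounding down (Theorem 2). Unless NP = PSPACE, neither property has a characterization by short, efficiently checkable certificates.

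Known convergence bounds for dual subgradient methods, such as [6], are polynomial. They control the objective value and the constraint violation of the averages, and do not exclude loops. Other ways of suppressing loops are studied in [4], [5]. We know of no earlier superpolynomial lower bound on the averaging window.

The closest dynamical result points in the opposite direction. With unit capacities and no source, destination or truncation at zero, back-pressure is the *diffusion game* of Duffy et al. [7]. Long and Narayanan [8] proved that this game always ends in a cycle of period one or two. Our construction shows that one source and one destination can make the period exponential.

Simulation of computation is known for classical chip-firing [9] and for multiclass priority networks [11], whose rules differ from ours. The idea of using a periodic schedule to escape a period-two theorem appears in work on majority networks [10]. We also use the standard device of storing a bit together with its complement, familiar from conservative logic [12], and Condorcet's cycle of three rankings.

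Section II gives the model, and Section III outlines the simulation. Section IV carries it out and derives the theorems. Section V treats variants of the model, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Objective

A network is a connected undirected graph on $N$ nodes with positive integer capacities $c_{ij}=c_{ji}$, a source $s$ and a destination $d$. Let $C=\sum_j c_{sj}$. In slot $t$, node $i$ has queue length, or *price*, $P_i[t]$, and sends $R_{ij}[t]$ packets to its neighbor $j$. We always have $P_d[t]=0$. Unless stated otherwise, all prices are zero at $t=0$.

**Definition 1 (Strip).** A network is a *$\kappa$-strip with $m$ blocks* if all capacities are at most $\kappa$ and the nodes other than $s,d$ are partitioned into blocks $1,\dots,m$ of at most $\kappa$ nodes each. Every link not incident to $s$ or $d$ must lie within a block or join consecutive blocks. ⋄

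Such a network has $m\le N\le\kappa m+2$.

### A. Objective

For a *window* $I$ of $W$ consecutive slots, the net-rate mapping of [1] gives

$$\hat R_{ij}(I)=\frac1W\Big(\sum_{t\in I}\big(R_{ij}[t]-R_{ji}[t]\big)\Big)^+ .$$

The running average is the case in which $I$ starts at slot $0$. A real packet at $i$ is sent to $j$ with probability proportional to $\hat R_{ij}(I)$. The long-run quantities are

$$\rho_{ij}=\lim_{T\to\infty}\frac1T\sum_{t<T}\big(R_{ij}[t]-R_{ji}[t]\big),\qquad 
\bar P_i=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E P_i[t].$$

Whenever we use them, the transmissions and all prices except possibly $P_s$ are deterministic and eventually periodic.

**Definition 2 (Loops and monotonicity).** An *$\eta$-loop of a window* $I$ is a directed cycle with $\hat R_{ij}(I)\ge\eta c_{ij}$ on each of its links. A *limiting $\eta$-loop* is defined in the same way using $\rho_{ij}$. The network is *loop-free* if no directed cycle has $\rho_{ij}>0$ on all its links. It is *monotone* if $\rho_{ij}>0$ implies $\bar P_i>\bar P_j$. ⋄

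Monotonicity is the property postulated in Assumption 2 of [1], and it implies loop-freeness [1, Proposition 2]. We study the window length needed to remove $\eta$-loops from monotone networks, and the complexity of recognizing monotone or loop-free networks.

### B. Background

Let $U$ be an increasing, strictly concave, differentiable utility function. For one flow, the discrete-time back-pressure (DTBP) policy used in [1] is as follows.

---

**DTBP with parameters $K$ and $X_{\max}$**

- **Routing:** $R_{ij}[t]=c_{ij}$ if $P_i[t]>P_j[t]$, and $R_{ij}[t]=0$ otherwise.
- **Rate control:** The source injects $X[t]$ packets. Its target $\bar X[t]$ is the maximizer of $KU(x)-P_s[t]x$ over $0\le x\le X_{\max}$.
- **Prices:** For $i\ne d$,

$$P_i[t+1]=\Big(P_i[t]-\sum_jR_{ij}[t]\Big)^++\sum_jR_{ji}[t]+X[t]\mathbf 1_{\{i=s\}}. \tag{1}$$

---

The controller in [1] specifies only the conditional mean of $X[t]$. Our lower bounds use the following condition.

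**Assumption 1.** $X_{\max}\ge C$, $K\ge 2C/U'(C)$, and $X[t]\ge\lfloor\bar X[t]\rfloor$ in every slot.

This allows exact injection and every deterministic or randomized rounding rule. For $U(x)=\log x$, the condition on $K$ is $K\ge2C^2$. Large $K$ is also the regime in which DTBP is known to approach maximum utility.

**Lemma 1.** *Under Assumption 1, $P_s[t]\ge C$ for all $t\ge1$.*

*Proof.* If $P_s[t]\ge2C$, then at least $C$ packets remain after slot $t$. Otherwise $P_s[t]\le KU'(C)$, so $\bar X[t]\ge C$ and hence $X[t]\ge C$. ∎

## III. Simulation Framework

### A. A loop directed by one bit

Consider a triangle $\alpha,\beta,\gamma$. Suppose that its nodes take turns at having the highest price, and that a bit $a$ determines the order of the other two.

| Slot | Order if $a=1$ | Order if $a=0$ |
|---|---|---|
| 1 | $\gamma>\alpha>\beta$ | $\gamma>\beta>\alpha$ |
| 2 | $\alpha>\beta>\gamma$ | $\alpha>\gamma>\beta$ |
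| 3 | $\beta>\gamma>\alpha$ | $\beta>\alpha>\gamma$ |

If $a=1$, each link of $\alpha\to\beta\to\gamma\to\alpha$ transmits forward twice and backward once. If $a=0$, the circulation is reversed. We call such a triangle a *rotor*. Our aim is to make DTBP produce these orders, with the bit $a$ supplied by a computation of our choice.

### B. Three layers

**Definition 3 (Array).** An *array* has $m$ cells with states $y_k[\ell]\in\{0,1\}^b$, where $b\ge2$. From given initial states, it evolves by

$$y_k[\ell+1]=F_k\big(y_{k-1}[\ell],y_k[\ell],y_{k+1}[\ell]\big),$$

with missing neighbors omitted. The first two bits of each cell are its *flags*. A flag is *balanced* if it equals $1$ with limiting frequency $1/2$. ⋄

**Definition 4 (Driven system).** A *driven system* consists of a graph with positive integer capacities, integer *forcing* terms $g_i[t]$, and integer prices, possibly negative, that satisfy

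$$p_i[t+1]=p_i[t]+g_i[t]-\sum_jc_{ij}\operatorname{sgn}\big(p_i[t]-p_j[t]\big). \tag{2}$$

The $j$th summand is the *flow* from $i$ to $j$. The system is *autonomous* if the forcing does not depend on $t$. ⋄

In a driven system or a network, we call a link *downhill* if its long-run net flow is nonzero and points toward the end with strictly smaller mean price. A network whose links are all downhill is monotone.

The construction has three layers. The *register layer* simulates an array by a driven system with periodic forcing. The *clock layer* makes that system autonomous. The *network layer* realizes the autonomous system by DTBP, starting from the empty state.

## IV. Construction and Lower Bounds

### A. Register layer

We use integer registers $q_i$ and two kinds of instruction:

- $T_\mu(i,j)$, for $\mu\in\{1,2\}$: if $q_i>q_j$, move $\mu$ units from $q_i$ to $q_j$.
- $A_\pm(i)$: add $\pm1$ to $q_i$.

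An ordered pair of registers *stores* the bit $a$ if it contains $(a,1-a)$.

**Lemma 2.** *For every Boolean map $F$ there is a finite list of instructions, on disjoint input, output and scratch registers, with the following properties.*

1. *If the inputs initially store $y$ and all other registers are zero, then finally the outputs store $F(y)$ and all other registers are zero. All values stay in $\{-1,0,1,2\}$.*
2. *In each $T_2(i,j)$, register $j$ is scratch and the pair $\{i,j\}$ occurs in no other instruction.*
3. *No instruction involves two output registers.*

*Proof.* See Appendix A.

Each register will be a node, with a periodic offset added to its price. When two neighbors have very different offsets, the flow between them is known in advance and the forcing cancels it. When their offsets nearly agree, their link executes a $T$ instruction.

**Proposition 1.** *For every $b$ there are integers $J$, $G$ and $L\ge16$ with the following property. For each array of $m$ cells with $b$ bits there is an eventually periodic driven system with $L$-periodic forcing, capacities in $\{1,2\}$, $|p_i[t]|\le G$ and $|g_i[t]|<G$. Its nodes form $m$ blocks of size at most $J$, with links only within blocks or between consecutive blocks. It contains node-disjoint triangles $(\alpha,\beta,\gamma)$, one for each flag, such that:*

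*(a) Over round $\ell$, meaning slots $\ell L,\dots,(\ell+1)L-1$, each link of a triangle has average flow at least a quarter of its capacity. The direction is $\alpha\to\beta\to\gamma\to\alpha$ if the flag is $1$ at step $\ell$, and the opposite if it is $0$.*

*(b) If all flags are balanced, then all links of the system are downhill.*

*Proof.* See Appendix B.

### B. Clock layer

Two nodes joined by a link of large capacity can follow a sawtooth under constant forcing. We use one such pair for each node and each phase of the periodic forcing.

**Proposition 2.** *Consider an eventually periodic driven system with $L$-periodic forcing, where $L\ge3$, $|p_i[t]|\le G$ and $|g_i[t]|<G$. Multiply its capacities by $2L$. By attaching $L$ two-node paths to each node, one can obtain an autonomous system in which each original node has price $2Lp_i[t]$ and all new links are downhill. The new nodes have $L$-periodic prices. All prices, forcing terms and new capacities are bounded in terms of $L$ and $G$.*

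*Proof.* Let $\phi$ be the $L$-periodic sequence with $\phi[t]=2t+1$ for $-L<t\le0$. It equals $1$ when $L$ divides $t$, and is at most $-1$ otherwise. Its mean is $2-L$, and

$$\phi[t+1]-\phi[t]=2-L-L\operatorname{sgn}\phi[t]. \tag{3}$$

Put $H=2LG$ and $w_{i\tau}=G+g_i[\tau]\ge1$. For each node $i$ and each $0\le\tau<L$, add nodes $u,u'$, a link $(i,u)$ of capacity $Lw_{i\tau}$, and a link $(u,u')$ of capacity $LH$. We claim that the following forcing and prices satisfy (2).

| Node | Constant forcing | Price in slot $t$ |
|---|---|---|
| $i$ | $L\big(\sum_\tau w_{i\tau}-2G\big)$ | $2Lp_i[t]$ |
| $u$ | $(2-L)(H+w_{i\tau})$ | $(H+w_{i\tau})\,\phi[t-\tau]$ |
| $u'$ | $(L-2)H$ | $-H\,\phi[t-\tau]$ |

In absolute value, the price of $i$ is at most $H$ and that of $u$ exceeds $H$. Both flows out of $u$ therefore have the sign of $\phi[t-\tau]$. Equation (2) at $u$ and $u'$ now follows from (3).

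If $t\equiv\tau\pmod L$, then the forcing at $i$ and its new links together contribute

$$L\Big(\sum_{\tau'}w_{i\tau'}-2G\Big)+L\Big(2w_{i\tau}-\sum_{\tau'}w_{i\tau'}\Big)=2Lg_i[t].$$

This proves (2) at $i$.

Both new links transmit toward $u$ in $L-1$ out of every $L$ slots. The mean price of $u$ is less than $-H$, and hence less than the mean prices of $i$ and $u'$. Both links are thus downhill. ∎

### C. Network layer

Consider an autonomous system with node set $V$, and an integer $B$ such that

$$|p_i[t]|\le B,\qquad |g_i|\le B,\qquad \sum_jc_{ij}\le B\qquad\text{for all }i,t. \tag{4}$$

Put $D=3B$. Keep all links of the system and add $s$ and $d$. For each $i\in V$, add three private nodes: a *feeder* $f$ and two *drains* $z_1,z_2$. Let

$$\nu_1=2D,\qquad \nu_2=D+p_i[0]-g_i\in[B,5B],$$

and add the following links, for $r=1,2$.

| Link | $(s,i)$ | $(s,f)$ | $(f,i)$ | $(f,d)$ | $(s,z_r)$ | $(i,z_r)$ | $(z_r,d)$ |
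|---|---|---|---|---|---|---|---|
| Capacity | $2D$ | $6D$ | $D+p_i[0]$ | $5D-p_i[0]$ | $2D$ | $\nu_r$ | $2D+\nu_r$ |

Thus $C=12D|V|$. The initial prices of the system are encoded in the capacities.

**Proposition 3.** *Under Assumption 1, DTBP started from the empty state of this network satisfies*

$$P_i[t+3]=5D+p_i[t]\qquad(i\in V,\ t\ge0).$$

*All prices except $P_s$ are at most $6D$. From slot $3$ on, every added link transmits in a fixed direction, and so is downhill.*

*Proof.* See Appendix C.

*Remark.* The truncation in (1) corresponds to sending dummy packets. Here they are sent only in slots $2$ and $3$, and only into $d$. The source links are saturated from slot $1$ on, and the other queues are bounded, so the throughput equals the maximum flow $C$.

### D. Window length and complexity

We first record upper bounds for comparison. The *deterministic logarithmic controller* has $U(x)=\log x$, positive integers $K$ and $X_{\max}$, and $X[t]=\lfloor\bar X[t]\rfloor$.

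**Proposition 4.** *Consider any network with the deterministic logarithmic controller. Put*

$$\Delta=X_{\max}+\max_i\sum_jc_{ij},\qquad S=\big(N(K+N\Delta^2+\Delta)\big)^N.$$

*If the network is loop-free, then no window longer than $2S/\eta$ has an $\eta$-loop. Moreover, loop-freeness and monotonicity are decidable in polynomial space, with all input numbers written in binary.*

*Proof.* See Appendix D.

Applying Propositions 1–3 in turn converts an array into a network in polynomial time, for fixed $b$. Place each clock node, feeder and drain in the block of the register to which it is attached, directly or indirectly. The result is a $\kappa$-strip with $m$ blocks, where $\kappa$ depends only on $b$.

Under Assumption 1, DTBP on this network has properties (a) and (b) of Proposition 1, with round $\ell$ starting at slot $3+\ell L$. The network does not depend on $U$, $K$, $X_{\max}$ or the rounding rule.

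**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every $m$, some $\kappa$-strip with $m$ blocks has the following properties whenever Assumption 1 holds.*

1. *It is monotone, and therefore loop-free.*
2. *Every window of length $W$ with $\kappa\le W\le2^m$ has $m$ node-disjoint $\frac15$-loops.*

*Proof.* We use an array with $b=4$. Cell $k$ holds two bits $a_k,o_k$ and a number $Z_k$ modulo $4$. Its flags encode $Z_k=0,1,2,3$ as $00,01,11,10$. All values start at zero. With $o_0\equiv1$, the simultaneous updates are

$$a_k\leftarrow a_k\oplus o_{k-1},\qquad o_k\leftarrow a_k\wedge o_{k-1},$$

$$Z_m\leftarrow Z_m+o_m,\qquad Z_k\leftarrow Z_{k+1}\quad(k<m).$$

The bit $o_k$ repeats every second pulse of $o_{k-1}$, one step later. By induction, it equals $1$ exactly on an infinite arithmetic progression of steps with difference $2^k$. Hence each $Z_k$ advances by one on a progression with difference $2^m$, and is otherwise constant. All flags are therefore balanced, and property (b) gives the first claim.

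Now take a window with $50L\le W\le2^m$. Across the rounds that it contains completely, each $Z_k$ advances at most once. An advance changes only one flag. Thus every cell has a flag that is constant over these rounds.

At most $2L$ slots of the window lie outside these rounds. By property (a), each link of that flag's triangle carries a net amount of at least

$$c_{ij}\Big(\frac{W-2L}{4}-2L\Big)\ge \frac{c_{ij}W}{5}$$

in the direction selected by the flag. The $m$ triangles are disjoint. Enlarging $\kappa$ so that $\kappa\ge50L$ completes the proof. ∎

*Remark 1.* Take the deterministic logarithmic controller with $X_{\max}=C$ and $K=2C^2$. By Theorem 1 and Proposition 4, the worst-case length beyond which all windows of a monotone $\kappa$-strip are free of $\frac15$-loops lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.

*Remark 2.* Real packets reach these loops. Consider a packet routed according to any window in part 2. Every triangle node is adjacent to $s$, so the first hop enters one of the $m$ loops with probability at least $m/C\ge\kappa^{-2}$. Degrees and capacities at the triangle nodes are bounded. The packet therefore travels around a loop with probability bounded below independently of $m$ and $K$.

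**Theorem 2.** *There is an absolute constant $\kappa$ such that, under Assumption 1, it is PSPACE-hard to distinguish monotone $\kappa$-strips from $\kappa$-strips with a limiting $\frac14$-loop. For the deterministic logarithmic controller, with the network, $K$ and $X_{\max}$ as input, deciding monotonicity and deciding loop-freeness are both PSPACE-complete.*

*Proof.* There is a fixed deterministic Turing machine that never leaves its end-marked input and whose acceptance problem is PSPACE-complete [13, problem AL3]. We let it remain in place after halting.

Given an input, use one cell for each tape square. A cell holds two flags, the tape symbol, and the machine state if the head is present. One machine step is then a local update, and $b$ is an absolute constant. In each step, a cell sets its flags to $1$ if it holds an accepting state, and complements them otherwise.

If the machine does not accept, all flags alternate forever. The network is then monotone by (b). If it accepts, some flag is eventually always $1$, and (a) gives a limiting $\frac14$-loop. This proves the first statement.

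A monotone network is loop-free, while a network with a limiting loop has neither property. Choose $X_{\max}=C$ and $K=2C^2$. Since PSPACE is closed under complement, both decision problems are PSPACE-hard. Membership is given by Proposition 4. ∎

## V. Variants of the Model

**Unit capacities.** The unequal capacities can be removed if the initial prices may be prescribed.

**Proposition 5.** *Theorem 1 and the hardness statement of Theorem 2 hold for simple graphs with unit capacities when the initial prices are part of the instance. All prices except $P_s$ remain bounded by an absolute constant, and no dummy packet is sent.*

*Proof.* See Appendix E.

Away from $s$ and $d$, these networks follow exactly the rule of the diffusion game [7]. Suppose $2^m\ge2\kappa$. In the networks of Theorem 1, the prices other than $P_s$ then have eventual period greater than $2^m$. Otherwise some multiple of the period would lie in $[\kappa,2^m]$, and a late window of that length would reproduce the loop-free limiting rates. Without a source and a destination, the period is at most two [8].

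**Min-resource thresholds.** The algorithm of [4] transmits only when a price difference exceeds a threshold $M$. Fix an integer $M\ge0$, and multiply all capacities of the network in Proposition 3 by $M+1$. Every nonzero price difference in its proof is then at least $M+1$, so the threshold changes no decision. Both lower bounds therefore hold for this algorithm, with $\kappa$ depending on $M$.

**Poisson injection.** Suppose that, given the past, $X[t]$ is Poisson with mean $\bar X[t]$. Let $X_{\max}\ge4C$ and $K\ge2C/U'(4C)$. Whenever $P_s[t]<2C$, the mean is at least $4C$. Markov's inequality applied to $e^{-X[t]}$ then bounds the conditional probability of $X[t]<C$ by

$$e^{C-4C(1-1/e)}\le e^{-C}.$$

The network of Proposition 3 has $C\ge36|V|$ and $N=4|V|+2$, so $C\ge6N$. With probability at least $1-2^{-N}$, the conclusion of Lemma 1 therefore holds throughout the first $2^N$ slots. On this event, part 2 of Theorem 1 holds for every window within those slots. We make no claim about the long-run limit under Poisson injection.

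## VI. Conclusion

The loop-freeness guarantee of [1] cannot be extended to polynomial averaging windows in general, even on networks that satisfy its assumption. Recognizing those networks is PSPACE-hard. Both obstacles come from the ability of single-flow back-pressure to carry out arbitrary space-bounded computation.

These are worst-case results, with large constants and exactly tuned capacities. They concern the rates that DTBP selects. Finding some loop-free optimal rates remains easy, since cycles can be cancelled explicitly from a maximum flow. We leave open whether the limiting properties remain hard to decide under Poisson injection, and whether unit capacities suffice from the empty state.

## Appendix

### A. Proof of Lemma 2

On values $a,a'\in\{0,1\}$, the instruction $T_1$ acts by

$$(a,a')\mapsto(a\wedge a',\,a\vee a').$$

In particular, it moves a $0/1$ value into a register containing zero. Call a scratch register *fresh* if it has not yet been used. We can perform the following operations on stored bits.

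- **Constant.** Apply $A_+$ to one of two fresh registers.
- **Negation.** Exchange the roles of the two registers of the pair. No instruction is needed.
- **Erasure.** If $(i,i')$ stores a bit, then $T_1(i,i')$ leaves $(0,1)$. Applying $A_-(i')$ leaves $(0,0)$.
- **Conjunction.** Let $(i,i')$ store $a$ and $(j,j')$ store $a'$. After $T_1(i,j)$ and $T_1(i',j')$, the pair $(i,j')$ stores $a\wedge a'$ and the pair $(j,i')$ stores $a\vee a'$. Erase the latter.
- **Duplication.** Let $(i,i')$ store $a$, and let $v,j,j'$ be fresh. The instruction $T_2(i,v)$ gives $(q_i,q_v)=(-a,2a)$. Now apply $A_+(i)$, $T_1(v,j)$ and $T_1(v,j')$. Then $q_v=0$, and both $(j,i)$ and $(j',i')$ store $a$. Register $v$ is not used again in the list.

Use these operations to evaluate a Boolean circuit for $F$. Erase all unused bits, and move the results into the output registers with $T_1$.

Every register that ceases to be part of a stored bit is left at zero, and all values stay in $\{-1,0,1,2\}$. The instruction $T_2$ occurs only in duplication. Output registers occur only as targets of the final moves. This gives the three properties. ∎

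### B. Proof of Proposition 1

**Registers.** Block $k$ has $2b$ state registers, which initially store $y_k[0]$. It also has an inbox of $2b$ registers for each existing cell among $k-1,k,k+1$, and scratch registers for the two lists below.

For each flag, let $\alpha$ be the first register of the pair that stores it, and add two registers $\beta,\gamma$ to the block. These three form the flag's rotor. All registers other than the state registers start at zero.

**Program.** Lemma 2 gives two instruction lists for cell $k$, with separate scratch registers. The first takes the state of $k$ as input and writes a copy into each inbox reserved for $k$. The second takes the inboxes in block $k$ as input and writes the value of $F_k$ into its state registers.

We run all first lists and then all second lists. Within each stage, we treat the four residue classes of $k$ modulo $4$ one after another. Cells in the same class run in parallel, at one instruction per slot. This performs one step of the array and returns every non-state register to zero. After padding, it takes $L_0$ *work slots*. Both $L_0$ and a bound $J\ge2$ on the block size depend only on $b$.

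Put $n=10JL_0$ and $L=16n$. A round consists of the following, in order:

1. $15n$ *spin slots*, in which each rotor executes $T_1(\alpha,\beta),T_1(\beta,\gamma),T_1(\gamma,\alpha)$ a total of $5n$ times;
2. the $L_0$ work slots;
3. $n-L_0$ *rest slots*, with no instructions.

Each triple of spin slots carries the flag value around the rotor and back to $\alpha$. Thus the state registers store $y[\ell]$ at the start of round $\ell$.

Join $i$ and $j$ by a link of capacity $\mu$ if $T_\mu(i,j)$ or $T_\mu(j,i)$ occurs in the program. Property 2 of Lemma 2 makes the capacity unambiguous. By property 3, links lie within blocks or join consecutive blocks. Call a link *active* in a slot if an instruction on its two ends is executed in that slot.

**Levels.** Give the registers of each block distinct *rest levels* $\chi_i$. Use $\{1,\dots,J\}$ in odd blocks and $\{J+1,\dots,2J\}$ in even blocks, and give each rotor three consecutive levels. The level $\lambda_i[t]$ equals $\chi_i$, with two exceptions.

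- In a work slot, both ends of an active link have level $0$.
- In a spin slot, let $\chi$ be the lowest rest level of a rotor. The ends of its active link have level $\chi$, and its third register has level $\chi+1$.

Cells working in parallel use blocks whose indices differ by at least two. Hence no link joins two different active pairs in a work slot. In a spin slot, each rotor stays within its own three levels, so the ends of every non-rotor link keep their rest order. It follows that *the ends of a link have equal levels exactly when the link is active*.

**Prices and forcing.** Let $\theta_i[t]=1$ if $i$ is the second argument of a $T$ instruction in slot $t$, and let $\theta_i[t]=0$ otherwise. Define

$$h_i[t]=10\lambda_i[t]+\theta_i[t],\qquad p_i[t]=2q_i[t]+h_i[t],$$

where $q_i[t]$ is the register value at the start of the slot. Then $-2\le p_i[t]\le20J+5$, and

$$\lambda_i[t]>\lambda_j[t]\ \Longrightarrow\ p_i[t]-p_j[t]\ge3. \tag{5}$$

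If $T_\mu(i,j)$ is executed, then $p_i-p_j=2(q_i-q_j)-1$. This is positive if $q_i>q_j$, and negative otherwise.

Let $\delta_{ij}[t]$ be the signed amount that the program moves from $i$ to $j$ in slot $t$. We have shown that

$$c_{ij}\operatorname{sgn}\big(p_i[t]-p_j[t]\big)=2\delta_{ij}[t]+v_{ij}[t], \tag{6}$$

where

$$v_{ij}[t]=\begin{cases}-c_{ij},&\text{if }T_\mu(i,j)\text{ is executed},\\ c_{ij},&\text{if }T_\mu(j,i)\text{ is executed},\\ c_{ij}\operatorname{sgn}(\lambda_i[t]-\lambda_j[t]),&\text{otherwise.}\end{cases}$$

Let $e_i[t]\in\{-1,0,1\}$ be the amount added to $q_i$ by an $A$ instruction, and set

$$g_i[t]=2e_i[t]+h_i[t+1]-h_i[t]+\sum_jv_{ij}[t].$$

This depends only on the schedule of instructions, and not on the register values. It is therefore $L$-periodic.

Since $q_i[t+1]=q_i[t]+e_i[t]-\sum_j\delta_{ij}[t]$, identity (6) gives (2). Degrees are at most $3J$, so prices and forcing have a bound $G$ depending only on $b$. The trajectory is eventually periodic because the array has finitely many states.

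**Property (a).** During each spin triple, a rotor whose flag is $a$ passes through the three orders tabulated in Section III-A. On each of its links, the signs of the flow in the selected direction thus sum to $5n$ over the spin slots. The other $n$ slots contribute at least $-n$. The total is at least $4n=L/4$.

**Property (b).** Consider a link with $\chi_i>\chi_j$. By (5), over the $n$ work and rest slots of any round,

$$\sum_t\operatorname{sgn}(p_i[t]-p_j[t])\ge n-2L_0>0,$$

$$\sum_t(p_i[t]-p_j[t])\ge3(n-L_0)-(20J+7)L_0=10(J-1)L_0>0.$$

It remains to account for the spin slots. For a non-rotor link, (5) shows that they contribute positively to both sums.

For a rotor link, their contribution to the first sum is $\pm5n$, according to the flag. Its long-run average is zero when the flag is balanced. Their contribution to the second sum is exactly zero. Indeed, over a spin triple each rotor node takes each of the prices

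$$10\chi+2a,\qquad 10\chi+1,\qquad 10\chi+10$$

once.

In all cases, the long-run net flow points from $i$ to $j$, and $i$ has the strictly larger mean price. ∎

### C. Proof of Proposition 3

By Lemma 1, $P_s[t]\ge C>6D$ for $t\ge1$. Nothing is transmitted in slot $0$, and only $s$ transmits in slot $1$. Hence

$$P_i[2]=P_{z_r}[2]=2D,\qquad P_f[2]=6D.$$

In slot $2$, the links within $V$ and the links $(i,z_r)$ are idle because their ends have equal prices. Each feeder sends and receives $6D$ packets. Each drain empties into $d$ and receives $2D$ packets. Node $i$ receives $2D$ packets from $s$ and $D+p_i[0]$ from its feeder. This proves the case $t=0$ of the following claim:

$$P_i[t+3]=5D+p_i[t],\qquad P_f[t+3]=6D,\qquad P_{z_r}[t+3]\in\{2D,\,2D+\nu_r\}. \tag{7}$$

Assume (7) for some $t$. Since $|p_i[t]|<D$ and $\nu_r\le2D$, in slot $t+3$ we have

$$P_s>P_f>P_i>P_{z_r}>P_d. \tag{8}$$

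The feeder again sends and receives $6D$ packets. Each drain empties and receives $2D+\nu_r$ packets.

Node $i$ holds at least $14B$ packets and sends at most $\nu_1+\nu_2+B\le12B$, so no truncation occurs there. Its net gain over the added links is

$$2D+(D+p_i[0])-\nu_1-\nu_2=g_i.$$

Its price differences with its neighbors in $V$ are those of $p[t]$. Thus (1) at $i$ agrees with (2), and (7) holds for $t+1$.

Finally, every inequality in (8) holds with a gap of at least one in every slot from $3$ on. All added links therefore have fixed directions and are downhill. ∎

### D. Proof of Proposition 4

At each node, the amounts sent and received in one slot, including injections, sum to at most $\Delta$. Square (1) and sum over $i\ne d$. Since $P_d=0$, this gives

$$\|P[t+1]\|^2-\|P[t]\|^2\le N\Delta^2+2P_s[t]X[t]-2\sum_{\{i,j\}}c_{ij}\big|P_i[t]-P_j[t]\big|,$$

where the last sum is over links.

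The controller ensures $P_s[t]X[t]\le K$. By connectivity, the last sum is at least $\max_iP_i[t]$. So the norm does not increase when $\max_iP_i[t]\ge K+N\Delta^2$. In the opposite case, every price in the next slot is at most $K+N\Delta^2+\Delta$. By induction,

$$\|P[t]\|\le\sqrt N\,(K+N\Delta^2+\Delta)\qquad\text{for all }t.$$

The integer price vector therefore takes at most $S$ values. As the evolution is deterministic, its transient length and its period sum to at most $S$.

Any window $I$ of length $W$ consists of complete periods and at most $S$ other slots. Hence

$$\Big|\frac1W\sum_{t\in I}\big(R_{ij}[t]-R_{ji}[t]\big)-\rho_{ij}\Big|\le\frac{2Sc_{ij}}W .$$

If $W>2S/\eta$, every link of an $\eta$-loop of $I$ has $\rho_{ij}>0$. This is impossible in a loop-free network.

To decide either property, simulate $S$ slots and store the state. Continue until that state recurs, summing the prices and net transmissions along the way. All stored numbers have polynomially many bits. The sums determine $\bar P$ and $\rho$, from which both properties can be tested directly. ∎

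### E. Proof of Proposition 5

Start from the autonomous system given by Propositions 1 and 2, with $B$ as in (4). We replace only the network layer.

Replace each node $i$ by $B$ copies $(i,r)$, with $r\in\mathbb Z_B$. For each link, fix an order $i,j$ of its ends and join $(i,r)$ to $(j,r+r')$ for all $r$ and all $0\le r'<c_{ij}$. Each copy of either end then has exactly $c_{ij}$ neighbors among the copies of the other. Give each copy of $i$ the initial price $3B+p_i[0]$.

Attach $|g_i|$ private relay nodes to each copy of $i$. If $g_i>0$, join these relays to $s$ and give them initial price $6B$. If $g_i<0$, join them to $d$ and give them initial price $1$. All links have unit capacity.

The source starts at price $C=B\sum_i\max(g_i,0)$. A clock node $u'$ has forcing $(L-2)H>6$, so $C>6B$. The proof of Lemma 1 shows that $P_s[t]\ge C$ at all times.

Suppose that in slot $t$ each copy of $i$ has price $3B+p_i[t]\in[2B,4B]$, and that the relays have their initial prices. Each relay then receives one packet and sends one, so its price is unchanged.

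Each copy of $i$ has net gain $g_i$ from its relays, and exchanges with the other copies exactly the amounts in (2). It sends at most $2B$ packets, so no truncation occurs. The same description therefore holds in slot $t+1$.

All relay links are downhill. Each link between copies has the same sequence of price differences as the original link. In particular, each rotor gives a triangle $(\alpha,0),(\beta,0),(\gamma,0)$ with the same flow directions.

The network is thus a strip of bounded block size with properties (a) and (b), and with rounds starting at slot $0$. The proofs of Theorem 1 and of the hardness statement in Theorem 2 apply unchanged. ∎
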